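# Unicast Network Tomography with Arbitrary Dependence Along Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference of internal losses from end-to-end measurements usually assumes that the links of a network are independent. A single flow that crosses two links can violate this assumption. We determine how much independence is needed on a known single-sender tree, in a nonparametric model where link success probabilities fluctuate at random but are constant during each short measurement interval. The quantities sought are the mean log success probabilities of the links, and links on a common path may be arbitrarily dependent.

First, for any such dependency graph, the means are identifiable at sufficiently small congestion probabilities if and only if, at every router, the graph declares two diverging routes to receivers independent. Second, suppose that only disjoint subtrees are independent and that each link is congested with probability at most $\varepsilon$. Then the means are identifiable on all trees of fan-out at least $d$ if and only if $\varepsilon\le(d-1)d^{-d/(d-1)}$, which is $1/4$ for $d=2$. Identification is by an explicit minimum-phase formula. For bounded log losses and $\varepsilon<1/4$, we give an estimator with a finite-sample error bound.

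## I. INTRODUCTION

### A. Background and Motivation

Loss tomography infers the behavior of individual links from the fates of packets sent between hosts. Nowak and Coates [16] formulated it for unicast packet pairs and left two difficulties. The packets of a pair need not share the same fate, so their link parameters are confined to an interval rather than determined. Their likelihood also treats the links as independent, although common cross-traffic flows couple them. Their paper ends by asking for measurement methods immune to such dependence.

A small example shows what goes wrong. Two independent flows cross a shared link and then take different branches. Each congests its own branch when active, and together they also congest the shared link. The events "path 1 is congested" and "path 2 is congested" are then independent. A method that reads these events under spatial independence concludes that the shared link is never congested.

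The two *branches* in this example are still independent, because no flow takes both. This is the only independence we use. Subtracting the log losses of the two paths cancels the shared link, however it depends on the branches, and leaves a difference of independent nonnegative variables. If each is zero at least half the time, their means can be read from the law of the difference. Subtracting them from the path means gives the mean of the shared link.

We develop this observation for a single-sender tree whose link states are constant during each measurement. The target is the mean log success probability of each link.

1. **A formula.** Theorem 1 gives the mean log loss from the sender to a router. It needs two independent groups of branches below the router, each offering a loss-free route at least half the time.
2. **A sharp threshold.** When disjoint subtrees are independent, Theorem 2 gives the exact congestion probability up to which all trees of a given minimum fan-out are identifiable. Above it, on deep enough trees, a lossless link can be indistinguishable from a lossy one.
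3. **The exact independence required.** Among dependency graphs that permit dependence along paths, Theorem 3 characterizes those that give identifiability when congestion is rare enough.
4. **An estimator.** For bounded log losses, and with a margin in the condition of Theorem 1, Theorem 4 bounds the error due to sampling, probe noise and residual dependence between branches.

None of the results requires two packets to share a fate. The paper is theoretical, and Section II-D describes what the model leaves out.

### B. Related Work

Cáceres *et al.* [4] proved identifiability for multicast probes and independent links, and treated dependence as a perturbation of that model. Unicast pairs and stripes [8, 16] imitate multicast and keep the independence assumption. So do the delay methods of Lo Presti *et al.* [13], which use an atom at zero, and the Fourier method of Chen, Cao and Bu [5], whose argument is of the type introduced by Kotlarski [11]. These identification arguments need the shared link to be independent of the branches. Our use of log loss rates over short intervals follows Nguyen and Thiran [14], who also assume independent links.

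Two papers are closest in aim. Ghita, Argyraki and Thiran [10] identify congestion probabilities when the links are partitioned into known, mutually independent sets. Dependence along all paths admits no nontrivial partition of that kind, since the first link lies on every path. Bowden and Veitch [3] construct classes of spatially dependent multicast loss models in which the topology is identifiable. Our concern is the link values, with no restriction on the dependence along a path.

Several of our tools are classical. Lemma 1 is a form of Bode's gain–phase relation [2], or equivalently a property of outer functions [9]. The role of an atom of mass above $1/2$ is familiar from quasi-infinitely divisible laws [12]. Comparing a subtree with its best path is related to Duffield's inference rule [7]. Tree recursions like ours occur in Shearer's work on the local lemma [17], and connected sets parameterize the independence models of Drton and Richardson [6]. To our knowledge, the tomographic formula, the threshold and the characterization of dependency graphs are new.

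### C. Organization

Section II sets out the model, and Section III derives the inversion formula. Section IV proves the two characterizations. Section V treats finite samples, and Section VI gives extensions. An algebraic lemma is proved in the Appendix.

## II. PROBLEM STATEMENT, DEPENDENCE MODELS, AND MEASUREMENTS

### A. Problem Setup

The network is a finite rooted tree. The root $0$ is the sender and has one outgoing edge. The leaves are the receivers, and every other vertex is *internal* and has at least two children. Edge $i$ joins vertex $i$ to its parent $\rho(i)$. We write:

- $\mathrm{ch}(v)$ for the children of $v$;
- $T_i$ for edge $i$ together with all edges below it;
- $R$ for the set of receivers, and $R_i$ for those reached through edge $i$;
- $\mathcal P(v,a)$ for the edges on the path from $v$ down to $a$.

### B. Loss and Dependence Models

Edge $i$ has a random success probability $p_i\in(0,1]$. Put $Z_i=-\log p_i$, and call the edge *congested* if $Z_i>0$. Define

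$$H_v=\sum_{i\in\mathcal P(0,v)}Z_i,\qquad Y_a=H_a\ \ (a\in R),\qquad \theta_i=\mathrm E Z_i,\qquad h_v=\mathrm E H_v .$$

Thus $e^{-\theta_i}$ is the geometric mean success probability of edge $i$. Since $\theta_i=h_i-h_{\rho(i)}$, finding every $\theta_i$ is equivalent to finding every $h_v$.

A *dependency graph* $G$ has the edges of the tree as its nodes. It requires $(Z_i)_{i\in S}$ and $(Z_i)_{i\in S'}$ to be independent whenever $S$ and $S'$ are disjoint and have no adjacency in $G$ between them. We call $G$ *admissible* if any two edges on a common sender–receiver path are adjacent.

The smallest admissible graph, $G_0$, has only these adjacencies. Under $G_0$, pairwise disjoint subtrees $T_i$ are mutually independent.

The graph $G_0$ describes common cross traffic. Attach to each downward subpath $r$ a random element $\xi_r$, representing the traffic offered along $r$. Suppose that these elements are independent and that

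$$Z_i=f_i(\xi_r: r\ni i) \tag{1}$$

for arbitrary nonnegative measurable functions $f_i$. Edge sets that are nonadjacent in $G_0$ use disjoint collections of flows, so $G_0$ is a dependency graph.

For $0<\varepsilon<1$, let $\mathcal M(G,\varepsilon)$ be the class of all laws of $Z$ with dependency graph $G$, finite means, and $\Pr(Z_i>0)\le\varepsilon$ for every $i$.

### C. Measurement Framework

A *snapshot* is a short interval during which $Z$ is constant. Given $Z$, each unicast probe to $a$ is delivered with probability $e^{-Y_a}$, independently of other probes. Fates are therefore imperfectly correlated. For an edge considered alone, the unconditional and conditional success probabilities of [16] are $\mathrm E p_i$ and $\mathrm E p_i^2/\mathrm E p_i$.

In each snapshot, probe every receiver until one packet is delivered, and let $F_a$ count the failures. Then

$$\Pr(F_a\ge k_a\text{ for all }a)=\mathrm E\prod_a(1-e^{-Y_a})^{k_a}.$$

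A law on a cube is determined by its moments, so the law of $F$ determines that of $Y$. The expected cost is $\mathrm E e^{Y_a}$ probes to receiver $a$, which is little more than one at ordinary loss rates.

Conversely, for independent snapshots, the law of the data under any unicast probing strategy depends only on the law of $Y$. We therefore call a quantity *identifiable* in a class if any two members with the same law of $Y$ give it the same value. Our negative results hold even when $Y$ is observed exactly.

### D. Scope of the Modeling Assumptions

Successive snapshots need only be stationary and ergodic for the law of $Y$ to be learned. Long-range dependence is therefore allowed. Section V does not use conditional independence of probes, except as one way to bound the error in measuring $Y$.

Model (1) makes each edge depend on the traffic *offered* along its flows. It omits the thinning and reshaping of that traffic by upstream queues, which can couple sibling branches. It also omits flows that leave one branch and enter another. Larger graphs $G$ can represent such couplings. Theorem 3 says when they destroy identifiability, and Theorem 4 bounds their effect when they are weak.

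## III. AN INVERSION FORMULA

### A. The Mean from the Modulus of the Characteristic Function

For a real random variable $D$ with characteristic function $\phi_D$, define

$$J(D)=-\frac2\pi\int_0^\infty\frac{\log|\phi_D(\omega)|}{\omega^2}\,d\omega\in[0,\infty].$$

For independent $X$ and $X'$ we have $|\phi_{X-X'}|=|\phi_X||\phi_{X'}|$, so

$$J(X-X')=J(X)+J(X'). \tag{2}$$

**Lemma 1** *If $X\ge0$ has finite mean, then $J(X)\le \mathrm E X$. Equality holds if $\Pr(X>0)\le1/2$.*

*Proof.* The function $f(s)=\mathrm E e^{-sX}$ is holomorphic for $\operatorname{Re}s>0$, continuous up to the imaginary axis, and bounded by one. The Poisson–Jensen inequality for bounded holomorphic functions [9, Ch. II] gives, for real $s>0$,

$$\log f(s)\le\frac2\pi\int_0^\infty\frac{s\,\log|f(\mathrm i\omega)|}{s^2+\omega^2}\,d\omega. \tag{3}$$

Divide by $-s$ and let $s\downarrow0$. The left side tends to $\mathrm EX$. The right side tends to $J(X)$ by monotone convergence. This proves the inequality.

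If $\Pr(X>0)\le1/2$, then $\operatorname{Re}f\ge0$ on the closed half-plane. For $c>0$, the function $\log|f+c|$ is then bounded, harmonic and continuous up to the axis, so it equals its Poisson integral. As $c\downarrow0$, $|f+c|$ decreases to $|f|$. Monotone convergence gives equality in (3), and hence in the lemma. ∎

### B. Application at a Router

A *split* at an internal vertex $v$ is a pair of nonempty sets $A,B\subset R_v$ such that no child of $v$ leads to members of both. Put

$$Y_A=\min_{a\in A}Y_a,\qquad X_A=\min_{a\in A}\sum_{i\in\mathcal P(v,a)}Z_i,$$

and define $Y_B,X_B$ likewise. Then $Y_A=H_v+X_A$ and $Y_B=H_v+X_B$, so $Y_A-Y_B=X_A-X_B$.

Suppose that $X_A$ and $X_B$ are independent and that each is positive with probability at most $1/2$. By (2) and Lemma 1, $J(Y_A-Y_B)=\mathrm EX_A+\mathrm EX_B$. This proves the following.

**Theorem 1** *Let $Z$ have finite means and let $(A,B)$ be a split at $v$. Suppose that $X_A$ and $X_B$ are independent, each positive with probability at most $1/2$. Then, however they depend on $H_v$,*

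$$h_v=\tfrac12\big[\mathrm EY_A+\mathrm EY_B-J(Y_A-Y_B)\big]. \tag{4}$$

## IV. ANALYSIS OF IDENTIFIABILITY

### A. The Congestion Threshold

A long path may almost never be free of congestion. Theorem 1 asks only that *some* path in each group be free, and this removes the dependence on depth. For $d\ge2$ put

$$w=d^{-1/(d-1)},\qquad \varepsilon_d=\max_{0\le x\le1}(x-x^d)=w-w^d=(d-1)d^{-d/(d-1)}.$$

For example, $\varepsilon_2=1/4$, $\varepsilon_3\approx0.385$ and $\varepsilon_4\approx0.472$. Define recursively

$$M_i=Z_i+N_i,\qquad N_i=\min_{j\in\mathrm{ch}(i)}M_j,$$

with $N_i=0$ at a receiver. Thus $M_i$ is the least log loss from $\rho(i)$ to a receiver through edge $i$.

**At or below the threshold.** Suppose that every internal vertex has at least $d$ children, and take a law in $\mathcal M(G_0,\varepsilon)$ with $\varepsilon\le\varepsilon_d$. The $M_j$ of siblings are independent, so induction from the leaves gives

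$$\Pr(M_i>0)\le\Pr(Z_i>0)+\Pr(N_i>0)\le\varepsilon+w^d\le w. \tag{5}$$

Let $v$ have $m$ children. Divide them into two groups of size at least $\lfloor m/2\rfloor$, and let $A$ and $B$ be the receivers below the groups. Then $X_A$ and $X_B$ are independent, and each is positive with probability at most $w^{\lfloor m/2\rfloor}$. This number is at most $1/2$ in the following cases:

- $d=2$, because $w=1/2$;
- $d\ge4$, because $w^{(d-1)/2}=d^{-1/2}$;
- $d=3$ and $m\ge4$, because $w^2=1/3$.

In each case (4) identifies $h_v$.

The remaining case is $d=m=3$. Label the children $1,2,3$. By (2) and Lemma 1, the observable numbers

$$J_{jk}=J(Y_{R_j}-Y_{R_k})=J(M_j)+J(M_k)$$

are finite, so $J(M_1)=(J_{12}+J_{13}-J_{23})/2$. For $B=R_2\cup R_3$ we have $\Pr(X_B>0)\le1/3$, whence $J(X_B)=\mathrm EX_B$. Therefore

$$h_v=\mathrm EY_B-J(Y_{R_1}-Y_B)+J(M_1),$$

which is again determined by the law of $Y$.

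**Above the threshold.** Fix $\varepsilon>\varepsilon_d$, and let the sender's edge lead to a complete $d$-ary tree. Write $\mathrm{Geo}(u)$ for the law on $\{0,1,\dots\}$ with $\Pr(M\ge k)=u^k$. We use two facts.

(a) The minimum $N$ of $d$ independent $\mathrm{Geo}(u)$ variables $M_j$ is $\mathrm{Geo}(u^d)$ and is independent of $(M_j-N)_j$. Indeed, for a vector $\delta$ with minimum zero, the event $\{N=k,\ (M_j-N)_j=\delta\}$ has probability $(1-u)^du^{dk}u^{\sum_j\delta_j}$, which factorizes.

(b) Suppose that the mass function of $N$ is at least that of $M$ below some integer $k$, and at most that of $M$ from $k$ on. Match their common mass and move the remainder upward. This gives a coupling with $M\ge N$ and

$$\Pr(M\ne N)=\Pr(M\ge k)-\Pr(N\ge k).$$

Call this probability the *cost*. The coupling applies from $\mathrm{Geo}(u)$ to $\mathrm{Geo}(u')$ when $u'>u$, because the likelihood ratio is increasing. It also applies from $\mathrm{Geo}(u)$ to $1+\mathrm{Geo}(u)$, at cost $1-u$.

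We build laws from the leaves upward. At edge $i$, generate $M_i\ge N_i$ from $N_i$ and a fresh random variable $\xi_i$, and set $Z_i=M_i-N_i$. Then $Z_i$ depends only on $(\xi_j)_{j\in T_i}$. This is a flow model (1) in which $\xi_j$ has route $\mathcal P(0,j)$. The congestion probability of each edge is the cost of its coupling.

By continuity, choose $\gamma>1$ with $\max_{0\le x\le 1}(x-x^{\gamma d})\le\varepsilon$. Put $u_0=\varepsilon$ and $u_t=u_{t-1}^{1/\gamma}$, so that $u_t\uparrow1$. At height $t$ above the leaves, make $M_i\sim\mathrm{Geo}(u_t)$. The leaves have cost $\varepsilon$. For $t\ge1$, fact (a) gives $N_i\sim\mathrm{Geo}(u_t^{\gamma d})$, and fact (b) gives a coupling of cost $u_t^k-u_t^{k\gamma d}\le\varepsilon$.

Let $\Delta_i=(Y_a-Y_{R_i})_{a\in R_i}$. We claim that $M_i$ is independent of $\Delta_i$. This is trivial at a leaf. At an internal vertex, $\Delta_i$ is a function of the children's $\Delta_j$ and the differences $M_j-N_i$. By induction and (a), $N_i$ is independent of all these jointly. So is $M_i$, which is a function of $N_i$ and $\xi_i$.

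Stop at a height $t$ where $u=u_t$ satisfies

$$\varepsilon_d+1-u\le\varepsilon,\qquad 1-u^d\le\varepsilon.$$

Take $v$ at height $t+2$ and make every edge outside $T_v$ lossless. Each child $j$ of $v$ has $N_j\sim\mathrm{Geo}(u^d)$, independent of $\Delta_j$. Complete the construction in two ways.

- *Model I.* Make each $M_j\sim\mathrm{Geo}(u)$, at cost at most $\varepsilon_d$. Then $N_v\sim\mathrm{Geo}(u^d)$. Make $M_v\sim1+\mathrm{Geo}(u^d)$, at cost $1-u^d$.
- *Model II.* Make each $M_j\sim1+\mathrm{Geo}(u)$ by composing two couplings, at cost at most $\varepsilon_d+1-u$. Then $N_v\sim1+\mathrm{Geo}(u^d)$. Set $Z_v=0$.

Both laws lie in $\mathcal M(G_0,\varepsilon)$. In both, the $M_j$ are independent of the $\Delta_j$, and a common shift of the $M_j$ does not change $M_j-N_v$. Hence $\Delta_v$ has the same law in the two models. In both, $M_v\sim1+\mathrm{Geo}(u^d)$ independently of $\Delta_v$.

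Since $(Y_a)_{a\in R_v}=M_v+\Delta_v$ and all other $Y_a$ vanish, the laws of $Y$ agree. Yet $\theta_v=1$ in Model I and $\theta_v=0$ in Model II. Multiplying all $Z_i$ by a constant gives examples with arbitrarily small mean losses. Together, the two arguments establish the next theorem.

**Theorem 2** *Let $d\ge2$. The means $\theta_i$ are identifiable in $\mathcal M(G_0,\varepsilon)$ on every tree of fan-out at least $d$ if and only if*

$$\varepsilon\le(d-1)\,d^{-d/(d-1)}.$$

*For larger $\varepsilon$, every sufficiently deep complete $d$-ary tree carries two flow models (1) in this class with the same law of $Y$, such that some edge is lossless in one and lossy in the other.*

### B. Characterizing the Independence That Is Needed

Now let $G$ be any admissible graph. A *free fork* at $v$ is a pair of receivers $a,b$ whose paths separate at $v$, such that no edge of $\mathcal P(v,a)$ is adjacent in $G$ to an edge of $\mathcal P(v,b)$.

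Suppose that $v$ has a free fork whose two subpaths have at most $\ell$ edges each. For $\varepsilon\le1/(2\ell)$, the union bound shows that Theorem 1 applies with $A=\{a\}$ and $B=\{b\}$. Hence $h_v$ is identifiable.

For the converse, we perturb a law in a way that the receivers cannot see and that preserves every independence required by $G$. Introduce a variable $y_i$ for each edge and put $x_i=1+y_i$. Let $\mathcal I\subset\mathbb C[y]$ be the ideal generated by

$$x_i-\prod_{j\in\mathrm{ch}(i)}x_j,\qquad i\text{ internal}. \tag{6}$$

Call a nonconstant monomial in $y$ *connected* if its variables induce a connected subgraph of $G$. The Appendix proves the following.

**Lemma 2** *If $G$ is admissible and $v$ has no free fork, then $\mathcal I$ contains a real linear combination $Q$ of connected monomials whose linear part is $\sum_{j\in\mathrm{ch}(v)}y_j-y_v$.*

Fix any $\varepsilon$ and put $r=\varepsilon/2$. Let $\mu_0$ be the law of independent $\mathrm{Geo}(r)$ edge variables, with generating function $\Phi_0(x)=\mathrm E\prod_i x_i^{Z_i}$. For $\sigma>0$ define

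$$\Phi_\sigma(x)=\Phi_0(x)\exp\{\sigma Q(x-\mathbf 1)\}.$$

We verify four properties.

*1. It defines a law with the required congestion bound.* Write the exponential as $1+\sum_k b_kx^k$, with $k$ ranging over all multi-indices. The norm $\|\sum c_kx^k\|=\sum|c_k|r^{-|k|}$ is submultiplicative. Hence, for small $\sigma$,

$$\sum_k|b_k|r^{-|k|}\le e^{\sigma\|Q(x-\mathbf 1)\|}-1\le1.$$

The coefficient of $x^z$ in $\Phi_\sigma$ is

$$\mu_\sigma(z)=\mu_0(z)\Big(1+\sum_{k\le z}b_kr^{-|k|}\Big)\in[0,\,2\mu_0(z)].$$

These coefficients sum to $\Phi_\sigma(\mathbf 1)=1$. So $\mu_\sigma$ is a probability law with finite means, and its congestion probabilities are at most $2r=\varepsilon$.

*2. It has dependency graph $G$.* Let $S,S'$ be disjoint and nonadjacent, and set $y_i=0$ outside $S\cup S'$. Every surviving monomial of $Q$ is connected, so it uses only $S$ or only $S'$. The joint generating function of the two sets therefore factorizes.

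*3. It gives the same law of $Y$ as $\mu_0$.* The function $\mathrm E\prod_as_a^{Y_a}$ is obtained by substituting $x_i=\prod_{a\in R_i}s_a$. This substitution annihilates (6), and hence $Q$.

*4. It changes $h_v$.* Differentiation at $x=\mathbf 1$ shows that $\theta_v$ falls by $\sigma$, while the means of the edges above $v$ are unchanged.

This completes the characterization.

**Theorem 3** *Let $G$ be admissible and let $v$ be internal.*

*(i) If $v$ has a free fork with subpaths of at most $\ell$ edges, then $h_v$ is identifiable in $\mathcal M(G,\varepsilon)$ for all $\varepsilon\le1/(2\ell)$.*

*(ii) If $v$ has no free fork, then $h_v$ is not identifiable in $\mathcal M(G,\varepsilon)$ for any $\varepsilon>0$.*

*Consequently, all the $\theta_i$ are identifiable for some $\varepsilon>0$ if and only if every internal vertex has a free fork.*

### C. Why the Logarithmic Average

One might prefer the arithmetic loss rate $\mathrm E(1-p_i)$ to $\theta_i$. Under dependence along paths, it is in general not determined by the data.

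Take the two-receiver tree with shared edge $1$, and fix $s,s'>0$ and $0<r\le\min(\varepsilon,1/2)$. Let $Z_2,Z_3$ independently equal $s$ with probability $r$, and zero otherwise. Let $E_1$ be the event that both equal $s$. Using an independent coin, select an event $E_0$ of the same probability $r^2$ on which both vanish.

In one model put $Z_1=s$ on $E_0$ and $Z_1=s'$ on $E_1$. In another put $Z_1=s+s'$ on $E_0$. In all other cases put $Z_1=0$. Both models lie in $\mathcal M(G_0,\varepsilon)$ and give the same law of $Y$. Thus $\mathrm Eg(Z_1)$ can be identifiable only if

$$g(s)+g(s')=g(s+s')+g(0)\quad\text{for all }s,s'>0.$$

For continuous $g$, this forces $g$ to be affine.

The two averages are nevertheless close when losses are moderate. If $Z_i\le\Lambda$, concavity gives

$$\frac{1-e^{-\Lambda}}{\Lambda}\,\theta_i\le\mathrm E(1-p_i)\le\theta_i .$$

## V. FINITE-SAMPLE BEHAVIOR

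Assume that $Y_a\le\Lambda$ for all $a$. We have $n$ identically distributed snapshots, each giving a measurement $\widehat Y^{(t)}\in[0,\Lambda]^R$ with

$$\mathrm E\max_a\big|\widehat Y_a^{(t)}-Y_a^{(t)}\big|\le\eta\le\Lambda.$$

For example, send $k$ probes to each receiver, let $\hat q_a$ be the fraction delivered, and set $\widehat Y_a=-\log\max(\hat q_a,e^{-\Lambda})$. In the model of Section II-C, Hoeffding's lemma bounds the expected maximal error by $e^\Lambda\sqrt{\log(2|R|)/(2k)}$.

Fix a split $(A,B)$ at $v$ for which $X_A$ and $X_B$ are each positive with probability at most $u<1/2$. Put $\kappa=(1-2u)^4$. Two further numbers measure dependence.

- Let $\tau$ be the total variation distance between the law of $(X_A,X_B)$ and the product of its marginals.
- Let $\delta_n$ bound the standard deviation of $n^{-1}\sum_t g(\widehat Y^{(t)}_A,\widehat Y^{(t)}_B)$ for all measurable $g$ with $|g|\le1$.

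Independent snapshots allow $\delta_n=n^{-1/2}$. If the lag-$t$ covariances of such functions are uniformly $O(t^{-\alpha})$ with $0<\alpha<1$, then $\delta_n=O(n^{-\alpha/2})$.

Let $\hat\psi$ be the squared modulus of the empirical characteristic function of $\widehat Y_A-\widehat Y_B$. The estimator is

$$\hat h_v=\frac1{2n}\sum_{t=1}^n\big(\widehat Y_A^{(t)}+\widehat Y_B^{(t)}\big)+\frac1{2\pi}\int_0^\infty\frac{\log\max(\hat\psi(\omega),\kappa)}{\omega^2}\,d\omega. \tag{7}$$

Put $\psi^\circ=|\phi_{X_A}|^2|\phi_{X_B}|^2$, which is at least $\kappa$. By Lemma 1, replacing the sample mean in (7) by $\mathrm E(Y_A+Y_B)/2$ and $\hat\psi$ by $\psi^\circ$ gives exactly $h_v$. The logarithm is $\kappa^{-1}$-Lipschitz on $[\kappa,1]$, so

$$\mathrm E|\hat h_v-h_v|\le\Lambda\delta_n+\eta+\frac1{2\pi\kappa}\int_0^\infty\frac{\mathrm E|\hat\psi-\psi^\circ|}{\omega^2}\,d\omega. \tag{8}$$

Let $\lambda=\min(1,\omega\Lambda)$, so that $\int_0^\infty\lambda^2\omega^{-2}d\omega=2\Lambda$. For a law on $[-\Lambda,\Lambda]$, the squared modulus of the characteristic function is $c^2+s^2$, where $c$ and $s$ are the means of $\cos\omega x$ and $\sin\omega x$. For two such laws, the squared moduli differ by at most

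$$2|c-c'|+2\lambda|s-s'|. \tag{9}$$

On this interval, $0\le1-\cos\omega x\le2\lambda^2$ and $|\sin\omega x|\le\lambda$. The two functions have Lipschitz constants $\omega\lambda$ and $\omega$, respectively.

Let $\tilde\psi$ and $\psi$ be the squared moduli for the laws of $\widehat Y_A-\widehat Y_B$ and $Y_A-Y_B$. These two variables differ by at most $2\eta$ in mean absolute value. Applying (9) three times gives

$$\mathrm E|\hat\psi-\tilde\psi|\le6\lambda^2\delta_n,\qquad|\tilde\psi-\psi|\le\min(1,8\omega\lambda\eta),\qquad|\psi-\psi^\circ|\le8\lambda^2\tau.$$

Integrate against $\omega^{-2}$, splitting the middle integral at $1/\Lambda$ and $1/\eta$. The results are at most $12\Lambda\delta_n$, $9\eta+8\eta\log(\Lambda/\eta)$ and $16\Lambda\tau$.

Finally, consider $\mathcal M(G_0,\varepsilon)$ with $\varepsilon<1/4$. Here $\tau=0$. The induction (5) also runs with $u=(1-\sqrt{1-4\varepsilon})/2$ in place of $w$, since $u=\varepsilon+u^2$. Substitution in (8) now gives the following bound.

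**Theorem 4** *Under the assumptions of this section,*

$$\mathrm E|\hat h_v-h_v|\le\frac3\kappa\Big[\Lambda(\delta_n+\tau)+\eta\log\frac{e\Lambda}{\eta}\Big].$$

*In $\mathcal M(G_0,\varepsilon)$ with $\varepsilon<1/4$, this holds at every internal vertex of every tree with $\tau=0$ and $\kappa=(1-4\varepsilon)^2$, when $A$ and $B$ are the receiver sets of two distinct children.*

Dependence along paths contributes no term to this bound. The size and depth of the tree enter only through $\Lambda$, $\eta$ and $\delta_n$.

## VI. EXTENSIONS AND CONCLUSIONS

In the snapshot model, mean log losses can be recovered under arbitrary dependence along paths. When congestion is rare enough, one free fork per router is necessary and sufficient. When all disjoint subtrees are independent, $1/4$ is the exact congestion probability up to which every tree is identifiable.

The proofs of Theorems 1–4 use only nonnegativity and additivity along paths. They therefore apply to mean queuing delays when $Y$ is the vector of end-to-end queuing delays of a multicast probe that is not lost.

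Formula (4) also recovers an unknown topology, under a stronger congestion condition. Assume dependency graph $G_0$, $\Pr(Y_a>0)\le u<1/2$ for all $a$, and $\theta_i\ge\theta_*>0$ for all internal $i$. With $A=\{a\}$ and $B=\{b\}$, the estimate (7), written $\hat h_{ab}$, needs no knowledge of the tree. The usual additive-metric reasoning [15] then applies. If all errors are below $\theta_*/4$, the receivers below the branching point of $a$ and $b$ are exactly $a$ and those $c$ with

$$\hat h_{ac}>\hat h_{ab}-\theta_*/2.$$

These sets determine the tree. By (9), changing one snapshot changes (7) by at most $4\Lambda/(\kappa n)$. Suppose that the snapshots are independent, satisfy the bounds of Section V, and have $\eta\log(e\Lambda/\eta)\le\kappa\theta_*/24$. Theorem 4, McDiarmid's inequality and a union bound then give the correct tree with probability $1-\beta$ from

$$O\big(\Lambda^2\kappa^{-2}\theta_*^{-2}\log(|R|/\beta)\big)$$

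snapshots.

Three questions remain open. Stopping at the first delivery suffices for identifiability, but our error bound vanishes only as $\eta\to0$, and we have no rate for the lighter scheme. Theorem 3 concerns trees, and we do not know its analogue for general routing matrices. Finally, real queues couple sibling branches in a structured way, which may permit exact recovery where an unrestricted dependency graph does not.

## APPENDIX

### Proof of Lemma 2

Label the children of $v$ as $1,\dots,m$. Congruences in Steps 1 and 3 are modulo $\mathcal I$.

**Step 1: high powers can be rewritten as connected monomials.** Fix distinct children $i,j$, and work in the polynomial ring on the variables of $T_i\cup T_j$. Consider the ideal generated by the relations (6) within these subtrees and by the products $y_ey_{e'}$, where $e\in T_i$ and $e'\in T_j$ are adjacent in $G$.

Suppose that $y_iy_j\ne0$ at a common zero of this ideal. By (6), an internal edge with $x\ne1$ has a child with $x\ne1$. There are therefore paths from $v$ to receivers, one through $i$ and one through $j$, along which every $y$ is nonzero. This fork is not free, so the paths contain adjacent edges $e,e'$. That contradicts $y_ey_{e'}=0$.

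Thus $y_iy_j$ vanishes at every common zero. Hilbert's Nullstellensatz gives an integer $K_0\ge1$, which we take common to all pairs, such that

$$(y_iy_j)^{K_0}\equiv\sum_{e,e'}y_ey_{e'}\,q_{ee'}. \tag{10}$$

The sum runs over the adjacent pairs above, and each $q_{ee'}$ involves only variables of $T_i\cup T_j$.

Put $K=mK_0+1$ and $\mathcal A=\mathbb C[y_1,\dots,y_m]$. Let $\mathcal U\subset\mathcal A$ be spanned by the monomials in which every exponent is zero or at least $K$. We claim that each nonconstant monomial of $\mathcal U$ is congruent to a combination of connected monomials of degree at least two.

A power of one variable is already connected. Otherwise, let $S$ index the variables of the monomial and fix $i\in S$. The monomial is divisible by

$$\prod_{j\in S}y_j\prod_{j\in S\setminus\{i\}}(y_iy_j)^{K_0}.$$

Substitute (10) and expand. Every resulting monomial uses only edges of $\bigcup_{j\in S}T_j$ and contains each $y_j$ with $j\in S$. For each $j\ne i$ in $S$, it also contains an adjacent pair joining $T_i$ to $T_j$. By admissibility, edge $j$ is adjacent to every other edge of $T_j$. The monomial is therefore connected, which proves the claim.

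**Step 2: a truncated logarithm.** Define

$$L(y)=\sum_{k=1}^{K-1}\frac{(-1)^{k+1}y^k}{k},\qquad f=\sum_{j=1}^mL(y_j),\qquad W=\prod_{j=1}^m(1+y_j)-1.$$

We show that

$$f\in\mathcal U+W\mathcal A. \tag{11}$$

The space $\mathcal U$ is the algebra generated by the $y_j^k$ with $K\le k<2K$, so it is Noetherian. As a $\mathcal U$-module, $\mathcal A$ is generated by the monomials with all exponents below $K$. Hence $\mathcal V=\mathcal A/(\mathcal U+W\mathcal A)$ is a finitely generated $\mathcal U$-module.

Krull's intersection theorem [1, Thm. 10.17] says that, for an ideal $\mathfrak m$ of $\mathcal U$, each element of $\bigcap_n\mathfrak m^n\mathcal V$ is annihilated by an element of $1+\mathfrak m$. An element lying in this intersection for every maximal $\mathfrak m$ is therefore zero.

Fix a maximal ideal $\mathfrak m$. Since $\mathcal A$ is integral over $\mathcal U$, the lying-over theorem [1, Cor. 5.8 and Thm. 5.10] gives $\mathfrak m=\mathfrak n\cap\mathcal U$, where $\mathfrak n$ is the ideal of a point $c\in\mathbb C^m$. The ideal $\mathfrak m\mathcal A$ contains all $y_j^K-c_j^K$ and $y_j^{K+1}-c_j^{K+1}$, whose only common zero is $c$. By the Nullstellensatz, it contains a power of $\mathfrak n$. It thus suffices to prove

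$$f\in\mathcal U+W\mathcal A+\mathfrak n^t\quad\text{for every }t.$$

If $W(c)\ne0$, this holds because $W$ is invertible modulo $\mathfrak n^t$. Otherwise let $S=\{j:c_j\ne0\}$, so that $\prod_{j\in S}(1+c_j)=1$. Near $c$, with principal logarithms,

$$f=\log(1+W)+\sum_{j\notin S}\big[L(y_j)-\log(1+y_j)\big]+\Big[\sum_{j\in S}L(y_j)-\log\prod_{j\in S}(1+y_j)\Big].$$

Take Taylor expansions at $c$ modulo $\mathfrak n^t$.

- The first term becomes a polynomial multiple of $W$.
- The second contains only powers $y_j^k$ with $k\ge K$, and so lies in $\mathcal U$.
- The third becomes a polynomial in the $y_j$ with $j\in S$. For such $j$, the power $y_j^K$ is invertible modulo $(y_j-c_j)^t$. So $y_j$ agrees modulo $\mathfrak n^t$ with an element of $y_j^K\mathbb C[y_j]\subset\mathcal U$, and the third term lies in $\mathcal U+\mathfrak n^t$.

This proves (11).

**Step 3: assembling $Q$.** By (11), write $f=g+Wq$ with $g\in\mathcal U$ and $q\in\mathcal A$. Comparing constant and linear terms gives $g(0)=0$ and $q(0)=1$. By Step 1, $g\equiv\tilde g$, where $\tilde g$ is a combination of connected monomials of degree at least two. By (6), $W\equiv y_v$. Hence

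$$Q=f-\tilde g-y_vq\in\mathcal I.$$

The monomials of $f$ have one variable each. Those of $y_vq$ are connected because edge $v$ is adjacent to all its children. The linear part of $Q$ is $\sum_jy_j-y_v$. Since the generators (6) are real, replacing each coefficient of $Q$ by its real part preserves all these properties. ∎
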